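\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathds 1}
\newcommand{\be}{\mathbf e}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Sharp Regret Lower Bounds for Online Survival Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how the stochastic regret of online survival analysis must depend on the size $B$ of the log-hazard. In the well-specified log-linear model with Poisson arrivals, Fernandez, Gaillard, de Vilmarest and Wintenberger bounded the regret of Online Newton Step by $e^{5B}A^{-1}\log n$, where $A$ is a design constant. We show that, up to polynomial factors in $B$ and $\log n$, the best exponent that any algorithm can achieve in place of $5$ is exactly $3/2-\sqrt2$. Without a design assumption, and in any fixed dimension $d\ge2$, we find the minimax regret up to constant factors for all horizons up to doubly exponential in $B$. It grows faster than linearly until $n\approx e^{B/2}$, and then reaches a plateau at $(\kappa+o(1))e^{B/2}$, with $\kappa=0.4017\ldots$ The lower bounds are matched by shrinking the minimum-norm point of a likelihood confidence set. The exponential cost disappears in dimension one, and also when the predicted hazard need not be log-linear.

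\smallskip\noindent\textit{Keywords: Online learning, survival analysis, minimax lower bounds, stochastic risk, shrinkage.}
\end{abstract}

\section{Introduction}

Survival analysis studies the time between the entry of an individual in a study and an event of interest, when some of these times are censored. In the log-linear model, an individual with covariates $x\in\R^d$ has hazard $\exp(\theta^{*\top}x)$. If $\|\theta^*\|\le D$ and $\|x\|\le x_\infty$, the hazards range from $e^{-B}$ to $e^B$, where $B:=Dx_\infty$.

Online convex optimization fits such a model while the data arrive. The algorithm announces a parameter $\theta_t$ before each interval $(t-1,t]$ and pays the negative log-likelihood of what happens during that interval. Writing $L_t$ for the conditional expectation of this loss, its performance is measured by the stochastic regret
\[
Risk_n:=\sum_{t=1}^nL_t(\theta_t)-\min_{\|\theta\|\le D}\sum_{t=1}^nL_t(\theta).
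\]
Fernandez et al.\ \cite{FGVW} introduced this framework for survival data. For Poisson arrivals of intensity $\lambda$ and a design constant $A$, they used results of Wintenberger \cite{W} to show that Online Newton Step (ONS) \cite{HAK} satisfies, at any fixed confidence level,
\begin{equation}\label{eq:source}
Risk_n=\mathcal O\big(\lambda d\,e^{5B}A^{-1}\log n\big).
\end{equation}
This is the explicit bound in the proof of their Theorem 2, with their $D$ read as a radius. They stress that the factor in front of the logarithm decides whether such a guarantee is useful.

In this paper, we determine how far this factor can be improved. For fixed $d\ge2$ and $\lambda$, our results are the following.
\begin{itemize}
\item Up to polynomial factors in $B$ and $\log n$, the factor $e^{5B}$ in \eqref{eq:source} can be replaced by $e^{(3/2-\sqrt2)B}$, and no smaller exponent is possible. The exponential can be removed only if $A^{-1}$ is replaced by $A^{-2}$.
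\item Without a design assumption, the minimax regret at horizon $n=e^{\alpha B}$ is
\[
\exp\Big(B\min\Big\{\frac{2\alpha}{1+2\alpha},\frac12\Big\}+o(B)\Big).
\]
It is superlinear in $n$ for $0<\alpha<1/2$, although the model is correct and the individuals are i.i.d. We obtain this rate up to constant factors, and we find the exact constant on the plateau.
\end{itemize}
The lower bounds rest on a conflict between two groups. Individuals with a low hazard accumulate in the risk set and force the algorithm to use a large parameter. A large parameter, in turn, assigns a huge hazard to some rare group that has not been seen yet.

The closest lower bounds are those of Hazan et al.\ \cite{HKL} for logistic regression. We borrow the layout of their planar example, which has one anchoring covariate and two mirrored ones. Marsden et al.\ \cite{MDV} proved lower bounds for parameter-valued learners in several generalized linear models, including Poisson regression. In both works the data are not drawn from the model, and improper prediction is the known remedy \cite{FKLMS,MG}. Our instances are well specified. In the well-specified Poisson model, Lerasle and Roche \cite{LR} analyzed maximum likelihood under a Gaussian design, whereas our design is arbitrary and unknown. Xu et al.\ \cite{XLS} studied treatment selection in the Cox model under an eigenvalue condition, and Kamijima and Ito \cite{KI} studied arbitrary loss sequences in which exp-concavity fails on some rounds. We know of no published lower bound for the stochastic model of \cite{FGVW}. Our algorithm combines three classical ideas: the Hellinger control of likelihood ratios \cite{WS,Z}, minimum-norm points of nested convex sets \cite{BC,LL}, and uniform shrinkage of regression coefficients \cite{Co,HC}.

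\section{Background on the stochastic model}

\subsection{Notation}
We use the stochastic model of \cite{FGVW}, rescaled so that $x_\infty=1$, and we set $\Theta:=\{\theta\in\R^d:\|\theta\|\le B\}$. Throughout, $B\ge8$ and $\lambda\ge1$.

The arrival times $\tau_i$ form a Poisson process of intensity $\lambda$ on $(0,\infty)$. They carry i.i.d.\ marks $(x_i,T_i,C_i)$, independent of the arrival times, with $\|x_i\|\le1$. Given $x_i$, the lifetime $T_i$ is exponential with rate $e^{a_i}$, where $a_i:=\theta^{*\top}x_i$, and it is independent of the censoring duration $C_i$. An \emph{instance} consists of $\theta^*\in\Theta$ and the law of $(x,C)$. Both are unknown to the algorithm.

We define the exposure up to time $t$, the exposure in round $t$, and the corresponding cumulative hazards:
\[
U_{it}:=T_i\wedge C_i\wedge(t-\tau_i)_+,\quad \Delta_{it}:=U_{it}-U_{i,t-1},\quad W_{it}:=e^{a_i}U_{it},\quad w_{it}:=e^{a_i}\Delta_{it}.
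\]
The event indicator is $y_{it}:=\one\{T_i\le C_i,\ t-1<\tau_i+T_i\le t\}$. We put $\Lambda:=B+\log(\lambda n)$ and denote the canonical basis by $\be_1,\dots,\be_d$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\subsection{Stochastic regret}
The loss of round $t$ is
\[
\ell_t(\theta):=\sum_i\big(\Delta_{it}e^{\theta^\top x_i}-y_{it}\theta^\top x_i\big).
\]
Let $\mathcal F_t$ be generated by the observations up to time $t$ and the random seed of the algorithm, and let $\E_t$ be the conditional expectation given $\mathcal F_t$. The prediction $\theta_t$ is $\mathcal F_{t-1}$-measurable, and $L_t(\theta):=\E_{t-1}[\ell_t(\theta)]$.

\begin{proposition}\label{prop:risk}
Let $\phi(z):=e^z-1-z\ge0$. For every $\theta\in\R^d$,
\begin{equation}\label{eq:risk}
L_t(\theta)-L_t(\theta^*)=\E_{t-1}\Big[\sum_iw_{it}\,\phi(\theta^\top x_i-a_i)\Big].
\end{equation}
Moreover, for every $m\ge1$,
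\begin{equation}\label{eq:mass}
\E\sum_{t\le m}\sum_iw_{it}\le\lambda m,\qquad \E\sum_{t\le m}\sum_i\Delta_{it}\le\lambda m^2 .
\end{equation}
In particular, the constant prediction $0$ has $\E[Risk_m]\le\lambda m^2+\lambda mB$.
\end{proposition}

The proof is in Appendix~\ref{AppA}. By \eqref{eq:risk}, the parameter $\theta^*$ minimizes every $L_t$. We also recall the design assumption of \cite{FGVW}, which is void when $A=0$.

\begin{assumption}\label{ass:design}
$\E[xx^\top\one\{T\le C\}(1-T)_+]\succcurlyeq AI_d$.
\end{assumption}

\begin{Definition}
The minimax regret $\cR_n(A)$ is the infimum, over algorithms with values in $\Theta$, of the supremum of $\E[Risk_n]$ over the instances that satisfy Assumption~\ref{ass:design}. We write $\cR_n:=\cR_n(0)$. For an integer $m\ge1$, we define
\[
s_m:=\min\Big\{1,\frac{\log(\lambda m^2)}{B/2+\log m}\Big\},\qquad
\Psi(m):=e^{s_mB/2}+\lambda m\big(B/2-\log(\lambda m)\big)_+ .
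\]
\end{Definition}

If $\lambda m\ge e^{B/2}$, then $s_m=1$ and $\Psi(m)=e^{B/2}$. Otherwise $s_m<1$ and
\begin{equation}\label{eq:balance}
e^{s_mB/2}=\lambda m^{2-s_m}\ge\lambda m .
\end{equation}

\section{Lower bounds}

\subsection{Construction}\label{sec:construction}
Fix $d\ge2$, $1\le m\le n$ and $0\le A\le1/(24d)$, and let $b:=B/\sqrt2$. The instances are indexed by a unit vector $v\in\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$. The true parameter is $\theta^*:=b(\be_1+v)$, and the covariates are distributed as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Type & Covariate & Probability & Hazard\\
\midrule
fast & $\be_1$ & $1/4$ & $e^b$\\
slow & $-(\log m/b)\,\be_1$ & $1/4$ & $1/m$\\
rare & $(\be_1-v)/\sqrt2$ & $1/(4\lambda m)$ & $1$\\
auxiliary & $\pm\be_j$, $2\le j\le d$ & $3A$ each & $e^{\pm bv_j}$\\
\bottomrule
\end{tabular}
\end{center}
The slow type is included only when $\lambda m<e^{B/2}$, in which case its covariate has norm less than one. The remaining probability goes to $x=0$. The censoring duration is uniform on $[n,n+1]$, so nobody is censored before the horizon.

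Suppose that an algorithm knows nothing about $v$ and plays $\sigma b\,\be_1$ for $m$ rounds, with $0<\sigma<1$. It gives the rare type the hazard $e^{\sigma B/2}$ instead of $1$, which costs about $e^{\sigma B/2}$. It gives the slow type the hazard $m^{-\sigma}$ instead of $m^{-1}$, which costs about $\lambda m^{2-\sigma}$. Equation \eqref{eq:balance} balances these two costs.

\subsection{Regret lower bound}

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $d\ge2$, $1\le m\le n$ and $0\le A\le1/(24d)$.
\begin{enumerate}
\item[(i)] If $\lambda mA\le1/d$, then for every algorithm with values in $\R^d$ there is an instance satisfying Assumption~\ref{ass:design} on which $\PP(Risk_n\ge c\Psi(m))\ge c$.
\item[(ii)] If $\lambda mA\le d/(12B^4)$, then $\cR_n(A)\ge c\Psi(m)$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{AppB}. Part (i) gives $\cR_n\gtrsim\Psi(n)$, and it also applies to high-probability guarantees such as \eqref{eq:source}. Part (ii) allows a larger $m$ in high dimension.

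\section{Shrunken minimum-norm algorithm}

\subsection{Minimum-norm points}
The exponent $1/2$ comes from the following elementary facts.

\begin{Lemma}\label{lem:geo}
Let $\Theta=\Theta_0\supseteq\Theta_1\supseteq\cdots\supseteq\Theta_n$ be non-empty closed convex sets, and let $\bar\theta_t$ be the point of minimum norm in $\Theta_{t-1}$. For every $\theta\in\Theta_{t-1}$,
\begin{equation}\label{eq:thales}
\|\bar\theta_t-\theta/2\|\le\|\theta\|/2,\qquad\|\theta\|^2\ge\|\bar\theta_t\|^2+\|\theta-\bar\theta_t\|^2 .
\end{equation}
Call $t\le n$ an $r$-jump if $\bar\theta_t$ is at distance more than $r$ from the segment $[0,\bar\theta_{t+1}]$. The number of $r$-jumps is at most $k(r)$, where $k(r):=B^2/r^2$ for $r<0.45B$ and $k(r):=1$ for $r\ge0.45B$.
\end{Lemma}

If the sets contain $\theta^*$, then \eqref{eq:thales} gives $\bar\theta_t^\top x\le(\theta^{*\top}x+B)/2$ for all $\|x\|\le1$. A new individual stays at risk during its first round for a time of order $1\wedge e^{-\theta^{*\top}x}$, so overestimating its hazard costs $\mathcal O(e^{B/2})$. The last claim of the lemma shows that an error of this size occurs at most once.

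\subsection{The algorithm}
We set $\beta:=20d\Lambda$, $\eps:=1/B$ and $t_0:=\lceil B\beta\rceil$. At time $t$ we use only the individuals in $I_t:=\{i:\tau_i\le t-\eps\}$, since the others have barely been observed. Their negative log-likelihood is
\[
\tilde\ell^{\,t}(\theta):=\sum_{i\in I_t}\big(U_{it}e^{\theta^\top x_i}-\delta_{it}\theta^\top x_i\big),\qquad\delta_{it}:=\sum_{k\le t}y_{ik}.
\]
Algorithm~\ref{alg} solves two convex programs per round.

\begin{algorithm}[ht]
\caption{Shrunken minimum-norm algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $n$, shrinkage factor $s\in[0,1]$, shrinkage period $m\le n$
\STATE \textbf{Initialization:} $\Theta_0=\Theta$
\FOR{$t=1,\dots,n$}
\STATE \textbf{Compute:} $\bar\theta_t=\arg\min\{\|\theta\|:\theta\in\Theta_{t-1}\}$, or $\bar\theta_t=0$ if $\Theta_{t-1}$ is empty
\STATE \textbf{Predict:} $\theta_t=0$ if $t\le t_0$; \ $\theta_t=s\bar\theta_t$ if $t_0<t\le m$; \ $\theta_t=\bar\theta_t$ otherwise
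\STATE \textbf{Update:} $\Theta_t=\{\theta\in\Theta_{t-1}:\tilde\ell^{\,t}(\theta)\le\min_\Theta\tilde\ell^{\,t}+\beta\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
Let $m:=\min\{n,\,2+\lfloor580d\Lambda/(\lambda A)\rfloor\}$, with $m:=n$ if $A=0$. Under Assumption~\ref{ass:design}, Algorithm~\ref{alg} with $s=s_m$ satisfies
\[
\E[Risk_n]\lesssim\Psi(m)+\lambda d^2\Lambda^8 .
\]
\end{Theorem}

Lemma~\ref{lem:geo} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{AppC}. Comparing with Theorem~\ref{thm:lower}(ii), we see that the design assumption shortens the horizon from $n$ to $\min\{n,d/(\lambda A)\}$, up to polynomial factors in $\Lambda$.

\subsection{Regret bounds comparison}
In this subsection $d\ge2$ and $\lambda$ are fixed, and $K$ denotes a constant that may depend on them. The proofs of the remaining results are in Appendix~\ref{AppD}. We first describe the best bounds of the form \eqref{eq:source}.

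\begin{Corollary}\label{cor:exponent}
Let $p\in[1/2,2]$ and $\gamma_p:=(1-\sqrt{p/2})^2$, so that $\gamma_1=3/2-\sqrt2$ and $\gamma_2=0$. Then, for all $B$, $n$ and $A\in(0,1]$,
\[
\cR_n(A)\le Ke^{\gamma_pB}A^{-p}\Lambda^8 .
\]
If $\gamma<\gamma_p$, then for no $K$ can an algorithm guarantee the bound $Ke^{\gamma B}A^{-p}\Lambda^K$ for all $B$, $n$ and $A$, either in expectation or with probability larger than $1-c$.
\end{Corollary}

Without the design assumption, the polynomial factors can be removed.

\begin{Corollary}\label{cor:order}
For all $1\le n\le\exp(e^{B/16})$, we have $K^{-1}\Psi(n)\le\cR_n\le K\Psi(n)$.
\end{Corollary}

\begin{Theorem}\label{thm:kappa}
If $B\to\infty$, $ne^{-B/2}\to\infty$ and $\log\log n=o(B)$, then
\[
\cR_n=(\kappa+o(1))\,e^{B/2},\qquad\kappa:=\max_{\nu>0}\frac{\nu-1+e^{-\nu}}{\nu^{3/2}}=0.4017\ldots
\]
\end{Theorem}

The constant depends neither on the dimension nor on the arrival rate. Table~\ref{tab} summarizes the comparison.

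\begin{table}[ht]
\centering
\caption{Regret bound orders, up to polynomial factors in $B$ and $\log n$}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Linear in $1/A$ & No exponential factor & No design assumption\\
\midrule
ONS bound \cite{FGVW} & $e^{5B}/A$ & -- & --\\
Best possible & $e^{(3/2-\sqrt2)B}/A$ & $1/A^2$ & $e^{B/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Two cases without exponential cost}
The lower bound needs a second dimension, and it needs the prediction to be a parameter. An \emph{improper} algorithm instead announces an arbitrary log-hazard function $f_t(x)$, which replaces $\theta_t^\top x$ in the loss.

\begin{proposition}\label{prop:easy}
The following bounds hold without a design assumption.
\begin{enumerate}
\item[(i)] If $d=1$, Algorithm~\ref{alg} with $s=1$ and $m=n$ has $\E[Risk_n]\lesssim\lambda\Lambda^8$.
\item[(ii)] For any $d$, the improper prediction $f_t(x):=\min_{\theta\in\Theta_{t-1}}\theta^\top x$, with $f_t:=0$ if $\Theta_{t-1}$ is empty, has $\E[Risk_n]\lesssim d^2\Lambda^4+\lambda B$.
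\end{enumerate}
\end{proposition}

\section{Conclusions}
We identified the exact exponential cost of a large parameter in the stochastic model of online survival analysis, together with its trade-off against the design constant. Most of the exponent in \eqref{eq:source} can be removed, but a part of it is unavoidable for every algorithm that outputs a parameter.

Our upper bounds hold in expectation, and we did not optimize the remainder $\lambda d^2\Lambda^8$. In particular, when $B$ and $A$ are fixed and $n\to\infty$, the bound \eqref{eq:source} has the better power of $\log n$. The exponents refer to Euclidean constraints on the whole parameter, and we do not treat models with an additional unconstrained intercept. It remains open whether the optimal regret can be reached at the cost per round of ONS.

\appendix

\section{Background on the stochastic model}\label{AppA}
\subsection{Proof of Proposition~\ref{prop:risk}}
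Condition on $\mathcal F_{t-1}$ and on all arrival times, covariates and censoring durations. Suppose that individual $i$ is at risk at time $(t-1)\vee\tau_i$ and can be followed for at most a time $u$ in round $t$. By lack of memory, $y_{it}$ and $w_{it}$ both have conditional mean $1-\exp(-ue^{a_i})$. For the other individuals, both vanish. We may therefore replace $y_{it}$ by $w_{it}$ in $L_t$, which gives \eqref{eq:risk}.

The bounds \eqref{eq:mass} follow, since each individual has at most one event and an exposure of at most $m$ up to time $m$. Finally, $w_{it}\phi(-a_i)\le\Delta_{it}+Bw_{it}$. \qed

\medskip
The same proof applies when $\theta^\top x$ is replaced by a bounded $\mathcal F_{t-1}$-measurable function $f_t(x)$. We also record a formula for new arrivals. For $T$ exponential with rate $\nu$, let
\[
g(\nu):=\int_0^1\E[T\wedge u]\,du=\frac{\nu-1+e^{-\nu}}{\nu^2},\qquad\text{so that}\quad\kappa=\max_{\nu>0}\sqrt\nu\,g(\nu).
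\]
Consider an uncensored type with probability $\pi$ and hazard $\nu$. Its arrivals in $(t-1,t]$ contribute $\lambda\pi\nu g(\nu)$ to $\E_{t-1}\sum_iw_{it}$. The function $\nu g(\nu)=\E(1-T)_+$ is increasing and equals $1/e$ at $\nu=1$.

\section{Lower bounds}\label{AppB}
\subsection{A scalar inequality}
\begin{Lemma}\label{lem:scalar}
Let
\[
F(\sigma,\xi):=\phi(\sigma B/2+\xi)+\lambda m\,\phi(-(1-\sigma)b)+\lambda m\,\phi((1-\sigma)\log m)\one\{\lambda m<e^{B/2}\}.
\]
Then $F(\sigma,\xi)\gtrsim\Psi(m)$ for all $\sigma\in\R$ and $|\xi|\le1$.
\end{Lemma}
\begin{proof}
If $(1-\sigma)B\le2$, the first term is at least $\phi(B/2-2)\gtrsim e^{B/2}$. Otherwise, the second term is at least $\lambda m\phi(-\sqrt2)$. Hence $F\gtrsim\min\{e^{B/2},\lambda m\}$, which settles the case $\lambda m\ge e^{B/2}$.

In the other case $F\gtrsim F+3\lambda m$. Since $\phi(z)+1\ge e^z/2$ and $\phi(-z)+1\ge z_+$, we get
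\[
F\gtrsim e^{\sigma B/2}+\lambda m(1-\sigma)_+B+\lambda m^{2-\sigma}.
\]
By \eqref{eq:balance}, the first or the third term is at least $e^{s_mB/2}$. Next, put $\rho:=B/2-\log(\lambda m)$ and $y:=(1-\sigma)B/2$. The first two terms add up to $\lambda m(e^{\rho-y}+2y_+)\ge\lambda m\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the instances of Section~\ref{sec:construction}. The fast type contributes at least $\be_1\be_1^\top/(4e)$ to the matrix in Assumption~\ref{ass:design}. For $j\ge2$, one of $\pm\be_j$ has hazard at least one and contributes at least $(3A/e)\be_j\be_j^\top$. Thus the assumption holds.

Draw $v$ uniformly at random. In part (i), call the rare and the auxiliary individuals \emph{hidden}. In part (ii), only the rare ones are hidden. Let $\mathcal H$ be generated by the random seed and by the arrival times, types and marks of the non-hidden individuals who arrive in $[0,m]$. Let $\Omega_0$ be the event that no hidden individual arrives in $[0,m]$. By the colouring theorem \cite{Ki}, it is independent of $(\mathcal H,v)$, and $\PP(\Omega_0)\ge e^{-7}$.

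For $t\le m$, let $\theta'_t$ be the prediction of the algorithm when the hidden individuals are deleted from its input. It is $\mathcal H$-measurable and equals $\theta_t$ on $\Omega_0$. Write its first coordinate as $\sigma_tb$.

If the slow type is present and $m\ge2$, let $N$ count the slow individuals with $\tau_i\le\lfloor m/2\rfloor$ and $T_i>m$. This is a Poisson variable with mean $\lambda\lfloor m/2\rfloor/(4e)\ge\lambda m/(12e)$. By the Paley--Zygmund inequality, $\Omega_1:=\{N\ge\lambda m/(24e)\}$ has probability $\gtrsim1$. In the remaining cases the third term of $F$ vanishes, and we let $\Omega_1$ be the sure event.

Fix $\lfloor m/2\rfloor<t\le m$ and work on $\Omega_0\cap\Omega_1$. In \eqref{eq:risk} we keep three contributions.
\begin{itemize}
\item The new rare arrivals contribute $\frac1{4em}\phi(\sigma_tB/2-\theta_t'^\top v/\sqrt2)$.
\item The new fast arrivals contribute at least $\frac\lambda{4e}\phi(-(1-\sigma_t)b)$.
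\item When $N$ is defined, at least $N$ slow individuals are at risk at time $t-1$. Each contributes $(1-e^{-1/m})\phi((1-\sigma_t)\log m)$, and $N(1-e^{-1/m})\gtrsim\lambda$.
\end{itemize}
Therefore, on $\Omega_0\cap\Omega_1$,
\[
Risk_n\gtrsim G(v):=\frac1m\sum_{t=\lfloor m/2\rfloor+1}^mF\big(\sigma_t,-\theta_t'^\top v/\sqrt2\big).
\]
The function $G$ is $\mathcal H$-measurable and convex on $\R^d$.

\emph{Part (i).} Here $v$ is symmetric and independent of $\mathcal H$. Since $G(v)+G(-v)\ge2G(0)$, we have $G(v)\ge G(0)$ with conditional probability at least $1/2$. Lemma~\ref{lem:scalar} gives $G(0)\gtrsim\Psi(m)$. Hence $Risk_n\gtrsim\Psi(m)$ with probability $\gtrsim1$ on average over $v$, and so also for some $v$.

\emph{Part (ii).} We use an Assouad-type computation to bound $\bar v:=\E[v\mid\mathcal H]$. The coordinate $\bar v_j$ depends only on the individuals with covariate $\pm\be_j$, whose number $k$ has mean $6A\lambda m$. Given their covariates, let $p_+$ and $p_-$ be the joint densities of their lifetimes under the two signs of $v_j$. With $\eta:=b/\sqrt{d-1}$, the exponential laws of rates $e^{\eta}$ and $e^{-\eta}$ have Hellinger affinity $1/\cosh\eta\ge e^{-\eta^2/2}$. The conditional mean of $(d-1)\bar v_j^2$ is therefore
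\[
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2\big(1-(\cosh\eta)^{-k}\big)\le k\eta^2 .
\]
It follows that $\E\|\bar v\|^2\le6A\lambda mB^2/d\le1/(2B^2)$. So $\Omega_2:=\{\|\bar v\|\le1/B\}$ has probability at least $1/2$, and it is independent of $\Omega_1$. On $\Omega_2$ we have $|\theta_t'^\top\bar v|\le1$, because $\theta_t'\in\Theta$. Jensen's inequality and Lemma~\ref{lem:scalar} then give $\E[G(v)\mid\mathcal H]\ge G(\bar v)\gtrsim\Psi(m)$. Integrating over $\Omega_0\cap\Omega_1\cap\Omega_2$ concludes the proof. \qed

\section{Shrunken minimum-norm algorithm}\label{AppC}
\subsection{Proof of Lemma~\ref{lem:geo}}
Both inequalities in \eqref{eq:thales} are equivalent to the optimality condition $\bar\theta_t^\top(\theta-\bar\theta_t)\ge0$. By the second one, $\|\bar\theta_t\|^2$ is non-decreasing and grows by more than $r^2$ at each $r$-jump. So there are at most $B^2/r^2$ such jumps. By the first one, an $r$-jump at $t$ forces $\|\bar\theta_{t+1}\|\ge2\|\bar\theta_t-\bar\theta_{t+1}/2\|>2r$. A second jump would then give $B^2>4r^2+r^2$, which is false for $r\ge0.45B$. \qed

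\subsection{The confidence sets}
We call $J_t:=I_t\setminus I_{t-1}$ the $t$-th cohort. The cohorts are independent. For $t\ge2$, the cohort $J_t$ has a Poisson number of members, with mean $\lambda$, and their exposures $U_{it}$ have the form $T\wedge C\wedge R$, where $R$ is uniform on $[\eps,1+\eps]$ and independent of the marks. For deterministic $\theta\in\Theta$, write $z_i:=\theta^\top x_i-a_i$ and $h(z):=z^2\wedge1$, and define
\begin{gather*}
H_t(\theta):=\sum_{i\in I_t}W_{it}(e^{z_i/2}-1)^2,\qquad Q_t(\theta):=\sum_{i\in I_t}W_{it}h(z_i),\qquad q_t(\theta):=\E\,Q_t(\theta),\\
\mu(\theta,y):=\E\,\#\{i\in J_2:U_{i2}e^{\theta^\top x_i}>y\}.
\end{gather*}

\begin{Lemma}\label{lem:good}
There is an event $\cE$ with $\PP(\cE^c)\le5e^{-4\Lambda}$ on which, for all $1\le t\le n$ and all $\theta\in\Theta_t$:
\begin{enumerate}
\item[(a)] $|J_t|\le7\lambda\Lambda$;
\item[(b)] $\theta^*\in\Theta_t$ and $H_t(\theta)\le2\beta$;
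\item[(c)] $q_t(\theta)\le29\beta$;
\item[(d)] $U_{it}e^{\theta^\top x_i}\le6\beta$ for all $i\in I_t$;
\item[(e)] $\mu(\theta,6e\beta)\le\eps$ if $t\ge t_0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
In each of the five steps we discard an event of probability at most $e^{-4\Lambda}$. Let $\mathcal N\subset\Theta$ be an $e^{-3\Lambda}$-net of $\Theta$ with $|\mathcal N|\le(1+2Be^{3\Lambda})^d\le e^{4d\Lambda}$.

(a) Chernoff's bound gives $\PP(|J_t|>7\lambda\Lambda)\le e^{(e-1)\lambda-7\lambda\Lambda}\le e^{-5\Lambda}$, and $n\le e^\Lambda$.

(b) Let
\[
Z_t(\theta):=\tilde\ell^{\,t}(\theta)-\tilde\ell^{\,t}(\theta^*)-H_t(\theta)=\sum_{i\in I_t}\big(2W_{it}(e^{z_i/2}-1)-\delta_{it}z_i\big).
\]
Then $e^{-Z_t(\theta)/2}$ is the likelihood ratio of $(\theta+\theta^*)/2$ to $\theta^*$, so it has mean one. By Markov's inequality and a union bound, $Z_t\ge-18d\Lambda$ on $\mathcal N$ for all $t\le n$. Under (a), the functions $Z_t$, $Q_t$ and $q_t$ are Lipschitz on $\Theta$ with constant $14\lambda n^2\Lambda e^B\le e^{3\Lambda}$. Hence $Z_t\ge-\beta$ on $\Theta$, which gives both claims.

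(c) Given $(\tau_i,x_i,C_i)$, the variable $W_{it}$ is a standard exponential truncated at some level $l$. For $0\le h\le1$ we thus have, conditionally,
\[
\E[1-e^{-hW_{it}}]=h\int_0^le^{-(1+h)u}du\ge\frac h2(1-e^{-l})=\frac h2\,\E W_{it}.
\]
Campbell's formula \cite{Ki} gives $\E e^{-Q_t(\theta)}\le e^{-q_t(\theta)/2}$. As in (b), we obtain $Q_t\ge q_t/2-9d\Lambda-2$ on $\Theta$, so $q_t\le2Q_t+\beta$. Since $h(z)\le7(e^{z/2}-1)^2$, the claim follows from (b).

(d) The variables $e^{a_i}T_i$, $i\in I_n$, are all at most $\beta$, except with probability $\lambda ne^{-\beta}$. Then $W_{it}e^{z_i}\le2W_{it}(e^{z_i/2}-1)^2+2W_{it}\le6\beta$.

(e) Let $\theta'\in\mathcal N$ satisfy $\mu(\theta',9\beta)>\eps$. Except with probability $e^{-\eps(t_0-1)}\le e^{1-\beta}$, there are $2\le k\le t_0$ and $i\in J_k$ with $U_{ik}e^{\theta'^\top x_i}>9\beta$. We take a union bound over $\mathcal N$. If $\theta\in\Theta_{t_0}$ had $\mu(\theta,6e\beta)>\eps$, its nearest net point $\theta'$ would have $\mu(\theta',9\beta)>\eps$. The corresponding individual would satisfy $U_{ik}e^{\theta^\top x_i}>6\beta$, which contradicts (d).
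\end{proof}

\subsection{A general regret bound}
For $T$ exponential with rate $\nu$ and $R$ as above, let $g_\eps(\nu):=\E[T\wedge R]$. We have
\begin{equation}\label{eq:geps}
g_\eps(\nu)\le\min\{2,1/\nu\},\qquad g_\eps(\nu)\le\int_0^{1+\eps}\E[T\wedge u]\,du\le(1+\eps)^2g(\nu).
\end{equation}
The cost of one large error is measured by
\[
\Gamma:=\sup\big\{e^{s\theta^\top x}g_\eps(e^{\theta^{*\top}x}):\ \|x\|\le1,\ \|\theta-\theta^*/2\|\le\|\theta^*\|/2\big\}.
\]

\begin{proposition}\label{prop:master}
Let $s\in\{s_m,1\}$. Suppose that $m=n$, or that Assumption~\ref{ass:design} holds with $\lambda A(m-1)>29\beta$. There is an absolute constant $K_0$ such that, for every $r\ge1$, Algorithm~\ref{alg} satisfies
\[
\E[Risk_n]\le(1+\eps)^2k(r)\Gamma+K_0\big(B^2\beta e^{sr}+\Psi(m)\one\{s<1\}+\lambda d^2\Lambda^8\big).
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:risk}, the rounds $t\le t_0$ cost at most $\lambda t_0^2+\lambda t_0B\lesssim\lambda d^2\Lambda^4$. From now on $t>t_0$, and $z_{it}:=\bar\theta_t^\top x_i-a_i$.

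\medskip\noindent\emph{Step 1: decomposition.} We claim that
\begin{multline}\label{eq:dec}
w_{it}\phi(s\bar\theta_t^\top x_i-a_i)\le w_{it}z_{it}^2+\one\{s<1\}\big(3\Delta_{it}e^{sa_i}+w_{it}(1+(1-s)B)\big)\\
+\Delta_{it}e^{s\bar\theta_t^\top x_i}\one\{z_{it}>1\}.
\end{multline}
For $s=1$, use $\phi(z)\le z^2$ when $z\le1$ and $\phi(z)\le e^z$ when $z>1$. For $s<1$, the argument of $\phi$ is $\zeta=sz_{it}-(1-s)a_i$, and
\[
\phi(\zeta)\le e^\zeta+|\zeta|\le e^\zeta+z_{it}^2+1+(1-s)B.
\]
Moreover, $w_{it}e^\zeta=\Delta_{it}e^{s\bar\theta_t^\top x_i}$, which is at most $3\Delta_{it}e^{sa_i}$ when $z_{it}\le1$. This proves \eqref{eq:dec}. We call its three terms the quadratic term, the bias and the overshoot. In rounds $t>m$, we apply it with $s=1$.

Let $N_n$ be the number of arrivals in $[0,n]$. The sums of the quadratic terms and of the overshoots, including the modified sum of Step 4, are at most $4B^2e^BnN_n$. This variable has $L^2$ norm at most $e^{2\Lambda}$. By the Cauchy--Schwarz inequality, the event $\cE^c$ contributes at most $\sqrt5$ to the expectation of each of these sums.

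\medskip\noindent\emph{Step 2: the quadratic term.} Let
\[
\Sigma(u):=\E\big[e^{\theta^{*\top}x}(T\wedge C\wedge u)\,xx^\top\big],\qquad M_t:=\E\sum_{i\in I_t}W_{it}x_ix_i^\top=\lambda\int_\eps^t\Sigma(u)\,du .
\]
For $|z|\le2B$ we have $z^2\le4B^2h(z)$. By Lemma~\ref{lem:good}(c), on $\cE$ every $\theta\in\Theta_{t-1}$ satisfies $(\theta-\theta^*)^\top(M_{t-1}+I_d)(\theta-\theta^*)\le120B^2\beta$, and hence
\[
((\theta-\theta^*)^\top x)^2\le120B^2\beta\;x^\top(M_{t-1}+I_d)^{-1}x .
\]
For $u\le t$ we have $(u/t)\Sigma(t)\preccurlyeq\Sigma(u)\preccurlyeq\Sigma(t)$. For every $t\ge2$, this gives
\[
\E\sum_iw_{it}x_ix_i^\top=\lambda\int_{t-1}^t\Sigma(u)\,du\preccurlyeq\lambda\Sigma(t)\preccurlyeq\frac{10}tM_{t-1}.
\]
Taking traces and summing, we obtain
\begin{equation}\label{eq:quad}
\E\Big[\one_\cE\sum_{t=2}^n\sum_iw_{it}\max_{\theta\in\Theta_{t-1}}(\theta^\top x_i-a_i)^2\Big]\le1200B^2\beta d\log n\lesssim d^2\Lambda^4 .
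\end{equation}

\medskip\noindent\emph{Step 3: the bias.} Let $s=s_m<1$. Since $(my)^s\le1+my$,
\begin{equation}\label{eq:young}
y^s\le m^{-s}+m^{1-s}y,\qquad y\ge0 .
\end{equation}
With $y=e^{a_i}$ and \eqref{eq:mass}, the expected total bias is at most $6\lambda m^{2-s}+\lambda m(1+(1-s)B)$. This is $\lesssim\Psi(m)$, by \eqref{eq:balance} and because $(1-s)B\le2(B/2-\log(\lambda m))$.

\medskip\noindent\emph{Step 4: reduction of the overshoot to cohorts.} Suppose first that $m<n$. We have
\begin{align*}
q_m(\theta)&=\lambda\int_\eps^m\E\big[\one\{T\le C\wedge u\}\,h((\theta-\theta^*)^\top x)\big]du\\
&\ge\lambda(m-1)\,\E\big[\one\{T\le C\}(1-T)_+\,h((\theta-\theta^*)^\top x)\big]
\ge\lambda A(m-1)\big(\|\theta-\theta^*\|^2\wedge1\big).
\end{align*}
The first inequality holds because the integrand is non-decreasing in $u$. The second uses $h(\vartheta^\top x)\ge(\vartheta^\top x)^2/(1\vee\|\vartheta\|^2)$. By Lemma~\ref{lem:good}(c), on $\cE$ the set $\Theta_m$ lies within distance one of $\theta^*$. So there is no overshoot after round $m$, and in all cases only the rounds $t_0<t\le m$ remain.

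Let $\mathcal G_t$ be generated by the arrival times and marks of the individuals in $I_t$. Then $\bar\theta_t$ is $\mathcal G_{t-1}$-measurable, and the individuals outside $I_{t-1}$ are independent of $\mathcal G_{t-1}$. For fixed marks,
\[
\int_{t-1-\eps}^t\Delta_{it}\,d\tau_i=\int_\eps^{1+\eps}(T_i\wedge C_i\wedge u)\,du=\int_{t-1-\eps}^{t-\eps}U_{it}\,d\tau_i .
\]
The unconditional expectation of the overshoot is therefore unchanged if we replace $\Delta_{it}$ by
\[
\tilde\Delta_{it}:=\Delta_{it}\one\{i\in I_{t-1}\}+U_{it}\one\{i\in J_t\}.
\]
We make this replacement, and then bound the new sum on $\cE$. Note that $\sum_{k\le t}\tilde\Delta_{ik}\le U_{it}$. Put $Y_{it}:=\tilde\Delta_{it}e^{\bar\theta_t^\top x_i}$. We call a pair $(i,t)$ \emph{large} if $i\in J_t$ and $Y_{it}>6e\beta$, and \emph{small} if it is not large and $z_{it}>1$.

\medskip\noindent\emph{Step 5: small pairs.} On $\cE$, split the rounds into consecutive blocks. A new block starts whenever $\bar\theta_t$ is at distance more than $1/4$ from its value at the start of the current block. By \eqref{eq:thales}, there are at most $16B^2+1$ blocks.

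Consider a block with last round $k$. For $t$ in this block, $|z_{it}-z_{ik}|\le1/2$, so $z_{it}>1$ implies $e^{z_{it}}\lesssim(e^{z_{ik}/2}-1)^2$. For $i\in I_{k-1}$ we have $k-1-\tau_i\ge\eps$, and hence $U_{ik}\le(1+B)U_{i,k-1}$. The small pairs of the block with $i\in I_{k-1}$ therefore satisfy
\[
\sum Y_{it}\lesssim B\,H_{k-1}(\bar\theta_k)\le2B\beta .
\]
The other small pairs with $Y_{it}>0$ have $i\in J_k$ and $t=k$, and they contribute at most $7\lambda\Lambda\cdot6e\beta$. Summing over the blocks, the total of $Y_{it}$ over small pairs is at most a deterministic number $\Pi\lesssim\lambda d\Lambda^4$.

If $s=1$, the overshoot of the small pairs is at most $\Pi$. If $s<1$, we use \eqref{eq:young} with $y=e^{\bar\theta_t^\top x_i}$, and \eqref{eq:mass}, to bound its expectation by $\lambda m^{2-s}+m^{1-s}\Pi$. The last term is at most $\lambda m^{2-s}\le\Psi(m)$ when $\Pi\le\lambda m$, and at most $\Pi^2/\lambda\lesssim\lambda d^2\Lambda^8$ otherwise.

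\medskip\noindent\emph{Step 6: large pairs.} For $r\ge1$, let $S_t(r):=\#\{i\in J_t:Y_{it}>6\beta e^r\}$. On $\cE$, an individual counted by $S_t(r)$ satisfies $(\bar\theta_t-\bar\theta_{t+1})^\top x_i>r$, by Lemma~\ref{lem:good}(d). It also satisfies $\bar\theta_t^\top x_i>r$, because $U_{it}\le2$. So $t$ is an $r$-jump, and Lemma~\ref{lem:geo} gives
\[
\sum_t\PP(S_t(r)\ge1)\le k(r)+n\PP(\cE^c)\le(1+\eps)k(r).
\]
Let $\mathcal A_t$ be the event that $\|\bar\theta_t-\theta^*/2\|\le\|\theta^*\|/2$ and $\mu(\bar\theta_t,6e\beta)\le\eps$. It belongs to $\mathcal G_{t-1}$ and contains $\cE$. Given $\mathcal G_{t-1}$, the variable $S_t(r)$ is Poisson, with mean at most $\eps$ on $\mathcal A_t$. Since $\mu\le(1+\mu)(1-e^{-\mu})$ for all $\mu\ge0$,
\begin{equation}\label{eq:count}
\sum_t\E[\one_{\mathcal A_t}S_t(r)]\le(1+\eps)^2k(r).
\end{equation}

Put $y:=6\beta e^r$. The overshoot of a large pair is at most $U_{it}^{1-s}Y_{it}^s\le2Y_{it}^s$. By \eqref{eq:count} at level $1$, the large pairs with $Y_{it}\le y$ contribute $\lesssim B^2y^s\lesssim B^2\beta e^{sr}$.

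It remains to treat the large pairs with $Y_{it}>y$. The survival function of $T\wedge R$ given $x$ is log-concave and equals one at zero, so it is submultiplicative. Thus $U=T\wedge C\wedge R$ satisfies, for $u_0,u\ge0$,
\[
\PP(U>u_0+u\mid x)\le\PP(U>u_0\mid x)\,\PP(T\wedge R>u\mid x).
\]
Integrating in $u$ gives
\[
\E[U\one\{U>u_0\}\mid x]\le\PP(U>u_0\mid x)\big(u_0+g_\eps(e^{\theta^{*\top}x})\big).
\]
Take $u_0=ye^{-\bar\theta_t^\top x}$ and multiply by $e^{s\bar\theta_t^\top x}$. Both sides vanish if $u_0\ge2$. Otherwise $u_0e^{s\bar\theta_t^\top x}=u_0^{1-s}y^s\le2y^s$. Hence, on $\mathcal A_t$,
\[
\E\Big[\sum_{i\in J_t}U_{it}e^{s\bar\theta_t^\top x_i}\one\{Y_{it}>y\}\,\Big|\,\mathcal G_{t-1}\Big]\le(2y^s+\Gamma)\,\E[S_t(r)\mid\mathcal G_{t-1}].
\]
By \eqref{eq:count}, these pairs contribute at most $(1+\eps)^2k(r)(\Gamma+2y^s)$. Since $k(r)\le B^2$, adding up all the steps proves the proposition.
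\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
If $m<n$, then $\lambda A(m-1)>580d\Lambda=29\beta$, so Proposition~\ref{prop:master} applies. In the definition of $\Gamma$ we have $\theta^\top x\le(a+B)/2$, where $a:=\theta^{*\top}x$. By \eqref{eq:geps},
\[
\Gamma\le e^{sB/2}\sup_{a\in\R}e^{sa/2}\min\{2,e^{-a}\}\le2e^{sB/2}\le2\Psi(m).
\]
We choose $r=B/4$. Then $k(r)=16$, and $B^2\beta e^{sr}\le e^{sB/2}+B^4\beta^2\lesssim\Psi(m)+d^2\Lambda^6$. \qed

\section{Consequences}\label{AppD}
\subsection{Proof of Corollary~\ref{cor:exponent}}
Let $\psi(\alpha):=2\alpha/(1+2\alpha)$. The maximum of $\psi(\alpha)-p\alpha$ over $\alpha\ge0$ equals $\gamma_p$, and it is attained at $\alpha=(\sqrt{2/p}-1)/2\in[0,1/2]$.

For $m=e^{\alpha B}$ we have $s_mB/2\le\log\lambda+\psi(\alpha)B$. The second term of $\Psi(m)$ vanishes unless $\alpha\le1/2$, and in that case $\alpha\le\psi(\alpha)$. Hence
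\[
\Psi(m)\le\lambda Be^{\psi(\alpha)B}\le\lambda Be^{\gamma_pB}m^p .
\]
Theorem~\ref{thm:upper}, in which $m\lesssim d\Lambda/A$, gives the upper bound.

For the converse, choose $\alpha\in(0,1/2]$ with $\psi(\alpha)-p\alpha>\gamma$. Take $A=e^{-\alpha B}$ and $m=n=\lfloor e^{\alpha B}/(\lambda d)\rfloor$, and let $B\to\infty$. Theorem~\ref{thm:lower}(i) gives $Risk_n\ge e^{(\psi(\alpha)-o(1))B}$ with probability at least $c$, whereas the claimed bound is $e^{(\gamma+p\alpha+o(1))B}$. \qed

\subsection{Proof of Corollary~\ref{cor:order}}
The lower bound is Theorem~\ref{thm:lower}(i) with $A=0$ and $m=n$. If $\lambda n\ge e^{B/2}$, then $\Lambda^8\le Ke^{B/2}=K\Psi(n)$. If $\lambda n<e^{B/2}$ and $n\ge e^{\sqrt B}$, then $\Lambda^8\le(2B)^8\lesssim n\le\Psi(n)$. In both cases Theorem~\ref{thm:upper} gives the upper bound.

If $\lambda n<e^{B/2}$ and $n<e^{\sqrt B}$, we use the prediction $0$, whose expected regret is at most $\lambda n^2+\lambda nB$. Here $s_n\log n\le4+\log\lambda$, so $\lambda n^2\le K\lambda n^{2-s_n}\le K\Psi(n)$. Also $B\lesssim B/2-\sqrt B\le(B/2-\log(\lambda n))+\log\lambda$, so $\lambda nB\le K\Psi(n)$. \qed

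\subsection{Proof of Theorem~\ref{thm:kappa}}
For the upper bound, we apply Proposition~\ref{prop:master} with $s=1$, $m=n$ and $r=0.45B$, so that $k(r)=1$. By \eqref{eq:geps},
\[
\Gamma\le e^{B/2}\sup_{\nu>0}\sqrt\nu\,g_\eps(\nu)\le(1+\eps)^2\kappa e^{B/2}.
\]
The other terms are $o(e^{B/2})$, because $\Lambda=e^{o(B)}$.

For the lower bound, let $\nu_*=e^{a_*}\approx2.15$ attain $\kappa$, and define $\omega\in(0,\pi/2)$ by $B\cos2\omega=a_*$. We consider two instances, with parameters and rare covariates
\[
\theta^*_\pm:=B(\cos\omega\,\be_1\pm\sin\omega\,\be_2),\qquad x_\pm:=\cos\omega\,\be_1\mp\sin\omega\,\be_2 .
\]
The rare covariate has probability $\pi:=(ne^{B/2})^{-1/2}$ and hazard $\nu_*$. All other individuals have covariate $\be_1$, and nobody is censored before the horizon. We couple the two instances so that they coincide until the first rare arrival.

With probability $e^{-\lambda\pi(t-1)}$, no rare individual arrives by time $t-1$. The prediction $\theta_t$ is then the same in both instances. Write its first coordinate as $B\cos\omega-y$. By \eqref{eq:risk} and the convexity of $\phi$, the average of the two excess risks in round $t$ is at least
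\[
\lambda\pi\nu_*g(\nu_*)\,\phi\Big(\frac{B-a_*}2-y\cos\omega\Big)+\frac{\lambda(1-\pi)}e\,\phi(-y).
\]
Fix $\eta>0$. If $y\le\eta$, the first term is at least $(1-o(1))\lambda\pi\kappa e^{B/2-\eta}$. If $y>\eta$, the second term exceeds this quantity for large $B$, because $\pi e^{B/2}\to0$. Finally,
\[
\sum_{t=1}^n\lambda\pi e^{-\lambda\pi(t-1)}\ge1-e^{-\lambda\pi n}\longrightarrow1 .
\]
Hence $\liminf\cR_ne^{-B/2}\ge\kappa e^{-\eta}$ for every $\eta>0$. \qed

\subsection{Proof of Proposition~\ref{prop:easy}}
(i) For $d=1$, the ball in the definition of $\Gamma$ is the segment between $0$ and $\theta^*$. On this segment $\theta x\le(\theta^*x)_+$, so $\Gamma\le2$ by \eqref{eq:geps}. We conclude with Proposition~\ref{prop:master} and $r=1$.

(ii) In the first round, $f_1(x)-\theta^{*\top}x\in[-2B,0]$, so this round costs at most $2\lambda B$. In the later rounds, on $\cE$, we have $f_t(x)\le\theta^{*\top}x$. Since $\phi(z)\le z^2$ for $z\le0$, their cost is bounded by \eqref{eq:quad}. The event $\cE^c$ contributes at most $\sqrt5$, as in Step 1 of the proof of Proposition~\ref{prop:master}. \qed

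\end{document}
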